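# A short convergence proof for SDP relaxations of robust polynomial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that sum-of-squares semidefinite programming (SDP) relaxations converge to the optimal value of a nonconvex robust polynomial program. The constraints are affine in parameters that range over sets defined by convex quadratic inequalities. The hypotheses are those of Chieu, Jeyakumar and Li: feasibility, a Slater condition on the uncertainty sets, and a coercivity condition. The proof builds a certificate from finitely many scenarios, in the decision variables alone, and needs no bound on dual multipliers. Neither Putinar's theorem nor its matrix version is assumed. The only result quoted from real algebra is the Krivine–Stengle theorem for one inequality. Several ways of writing the relaxations are covered, one of which converges without the Slater condition.

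*Keywords:* Robust optimization; Polynomial optimization; Semidefinite programming relaxations; Sums of squares

## 1. Introduction

Let $f$ and $g_i^j$ be real polynomials on $\mathbb R^n$. This note concerns the robust problem

$$
(RP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x,u):=g_i^0(x)+\sum_{j=1}^s u^jg_i^j(x)\le 0,\quad \forall u\in\mathcal U_i,\ i=1,\dots,m,
$$

with uncertainty sets

$$
\mathcal U_i=\{u\in\mathbb R^s: h_i^l(u)\le0,\ l=1,\dots,q\},\qquad h_i^l(u)=\tfrac12u^TB_i^lu+(b_i^l)^Tu+\beta_i^l,
$$

where each $B_i^l$ is positive semidefinite. The sets $\mathcal U_i$ may be unbounded. Fixing one $u\in\mathcal U_i$ gives an ordinary polynomial constraint $g_i(\cdot,u)\le0$, which we call a *scenario*.

Chieu, Jeyakumar and Li [4] showed that the optimal value of (RP) is the limit of a sequence of SDP values, under Assumption 2.1 below. Their key tool is the matrix Putinar theorem of Scherer and Hol [16]. Applying that theorem after dualizing the robust constraints requires an algebraic certificate of compactness in both $x$ and the dual multipliers. The closest recent work is by Wang [20], whose certificates for problems affine in auxiliary variables have multipliers depending on $x$ only. Wang's theorem applies to general problems of that form. It assumes certified bounds on the auxiliary variables, and its proof uses separation and the spectral theorem.

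Our aim is a simpler proof of the convergence theorem of [4]. We first certify a lower bound on $f$ using finitely many scenarios. We then observe that each scenario is a combination of the dualized constraints with *constant* nonnegative weights. Substituting one identity into the other finishes the argument. The dual multipliers therefore never have to be bounded, and the Slater condition is used at a single point, a minimizer.

The ingredients are not new. Lemma 2.2 is the one-inequality case of Schmüdgen's theorem [17], proved by the method of Berr and Wörmann [3], which builds on Krivine [10]. Lemma 2.3 is a form of the Putinar–Jacobi theorem [14, 8], proved by a penalty argument like those of [18, 1]. We prove both in full. Reduction to finitely many constraints is classical in semi-infinite programming [7], and the pairing of coercivity with an upper bound on $f$ appears in [9]. Our contribution is to combine these ideas before any dualization takes place.

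One limitation should be stated. The text of [4] available to us ends at its Assumption 2.1, before the relaxations and the theorem are displayed. The hierarchy $(D_k)$ below is our reconstruction from the ingredients announced there, and we could not compare it with the original term by term. We therefore also treat other formulations, including every exact matrix reformulation of (RP) to which the matrix Putinar theorem applies.

Section 2 contains the complete convergence proof. Section 3, which is not needed for that proof, treats the other formulations. Section 4 concludes.

## 2. Convergent relaxations & finitely many scenarios

We first fix notation. For a vector $z$ of variables, $\Sigma^2[z]$ is the set of sums of squares (SOS) in $\mathbb R[z]$. An *SOS matrix* has the form $W^TW$ for a matrix polynomial $W$, and $\langle A,B\rangle=\operatorname{Tr}(AB)$. For a symmetric matrix polynomial $H(z)$, put

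$$
M(H)=\{\sigma+\langle R,H\rangle:\ \sigma\in\Sigma^2[z],\ R\text{ an SOS matrix}\}.
$$

This set is closed under addition and under multiplication by squares. It contains $v^THv=\langle vv^T,H\rangle$ for every constant vector $v$, and its members are nonnegative wherever $H\succeq0$. Let $M_k(H)$ be the subset obtained by requiring $\sigma$ and the entries of $R$ to have degree at most $2k$. We use only that these sets increase to $M(H)$, so any other truncation with this property would do.

For $w\in\mathbb R[z]$, write $T(w)=\Sigma^2[z]+w\,\Sigma^2[z]$. This is a *preordering*: it contains all squares and is closed under sums and products. We quote the following classical result, which assumes no compactness and gives a certificate with a denominator.

**Lemma 2.1** (Krivine–Stengle [10, 19]; see [13, Theorem 2.2.1]). *Let $F,w\in\mathbb R[z]$. If $F>0$ on $\{w\ge0\}$, then $\xi F=1+\eta$ for some $\xi,\eta\in T(w)$.*

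We also use the Weierstrass approximation theorem and the Lagrange multiplier rule [15, Theorem 28.2]. The latter is needed in this form: if $h^1,\dots,h^q$ are convex on $\mathbb R^s$ and all negative at some point, and an affine function $\ell$ is nonpositive on $\{h^1\le0,\dots,h^q\le 0\}$, then $\ell\le\sum_l\lambda^lh^l$ on $\mathbb R^s$ for some $\lambda^l\ge0$.

Throughout, (RP) has a feasible point $x_0$, and $c\ge f(x_0)$ is a fixed number.

**Assumption 2.1** ([4]).

1. *(Slater condition)* For each $i$ there is $\tilde u_i$ with $h_i^l(\tilde u_i)<0$ for all $l$.
2. *(Regularity)* There are $\hat u_i\in\mathcal U_i$ and $\mu_0,\dots,\mu_m\ge0$, summing to one, such that $p=\mu_0f+\sum_i\mu_ig_i(\cdot,\hat u_i)$ tends to $+\infty$ as $\|x\|\to\infty$.

To define the relaxations, introduce variables $\lambda=(\lambda_i^l)\in\mathbb R^{mq}$. Write $\bar g_i=(g_i^1,\dots,g_i^s)^T$, and set

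$$
G_i(x,\lambda)=\sum_{l=1}^q\lambda_i^l\begin{pmatrix}B_i^l&b_i^l\\ (b_i^l)^T&2\beta_i^l\end{pmatrix}-\begin{pmatrix}0&\bar g_i(x)\\ \bar g_i(x)^T&2g_i^0(x)\end{pmatrix}.
$$

For every $u\in\mathbb R^s$,

$$
-g_i(x,u)=\frac12\begin{pmatrix}u\\1\end{pmatrix}^{T}G_i(x,\lambda)\begin{pmatrix}u\\1\end{pmatrix}+\sum_{l=1}^q\bigl(-h_i^l(u)\bigr)\lambda_i^l. \tag{1}
$$

Let $G(x,\lambda)$ be the block diagonal matrix with blocks $c-f$, $\operatorname{diag}(\lambda)$, $G_1,\dots,G_m$. The $k$th relaxation is

$$
(D_k)\qquad \sup\{\gamma\in\mathbb R:\ f-\gamma\in M_k(G)\},
$$

with $\sup\emptyset=-\infty$. It is an SDP in the Gram matrices of $\sigma$ and $R$.

The next lemma removes the denominator from Lemma 2.1 when the set is compact.

**Lemma 2.2** (One inequality; cf. [17, 3]). *Let $F,w\in\mathbb R[z]$. If $C=\{w\ge0\}$ is compact and $F>0$ on $C$, then $F\in T(w)$.*

**Proof.** Write $T=T(w)$. We begin with an observation.

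$(*)$ *If a preordering $P$ contains $N-\|z\|^2$ for some real $N$, then every polynomial $a$ satisfies $K\pm a\in P$ for all large real $K$.*

Indeed, the polynomials with this property include the constants and are closed under sums. They include the variables and are closed under products, because

$$
\begin{aligned}
N+1\pm2z_j&=(N-\|z\|^2)+(z_j\pm1)^2+\textstyle\sum_{i\ne j}z_i^2,\\
2(KK'\pm aa')&=(K+a)(K'\pm a')+(K-a)(K'\mp a').
\end{aligned}
$$

Choose $N>0$ such that $\rho=N-\|z\|^2$ is positive on $C$. By Lemma 2.1, $\xi\rho=1+\eta$ with $\xi,\eta\in T$, so $(1+\eta)\rho=\xi\rho^2\in T$. By $(*)$, the preordering $T+\rho T$ contains $K-\eta$ for some $K$. Hence $(1+\eta)(K-\eta)\in T$, and

$$
N\bigl(1+\tfrac K2\bigr)^2-\|z\|^2=(1+\eta)\rho+\eta\|z\|^2+N(1+\eta)(K-\eta)+N\bigl(\tfrac K2-\eta\bigr)^2\in T.
$$

Thus $(*)$ applies to $T$ itself.

By Lemma 2.1 again, $\xi'F=1+\eta'$ with $\xi',\eta'\in T$. By $(*)$, there are $L>0$ and an integer $j\ge0$ with $L-\xi'\in T$ and $F+j/L\in T$. Take the least such $j$. If $j\ge1$, then

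$$
L\Bigl(F+\frac{j-1}{L}\Bigr)=(L-\xi')\Bigl(F+\frac jL\Bigr)+\eta'+\frac jL\,\xi'\in T,
$$

contradicting minimality. So $j=0$ and $F\in T$. ∎

A penalty term now brings in any number of further inequalities.

**Lemma 2.3** (Finitely many constraints suffice). *Let $F,w\in\mathbb R[z]$, with $C=\{w\ge0\}$ compact, and let $\Phi\subseteq\mathbb R[z]$ be any family. Suppose that $F(z)>0$ whenever $z\in C$ and $\varphi(z)\le0$ for all $\varphi\in\Phi$. Then*

$$
F=\sigma_0+\sigma_1w-\sum_{\nu=1}^r\tau_\nu^2\varphi_\nu
$$

*for some $r\ge0$, $\sigma_0,\sigma_1\in\Sigma^2[z]$, $\tau_\nu\in\mathbb R[z]$ and $\varphi_\nu\in\Phi$.*

**Proof.** The open sets $\{\varphi>0\}$, $\varphi\in\Phi$, cover the compact set $D=C\cap\{F\le0\}$. Choose a finite subcover, given by $\varphi_1,\dots,\varphi_r$, and put $\varphi_\nu^+=\max\{\varphi_\nu,0\}$. The continuous function $\sum_\nu(\varphi_\nu^+)^2\varphi_\nu$ is nonnegative everywhere and positive on $D$. Hence, for large $t$,

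$$
F+\sum_\nu(t\varphi_\nu^+)^2\varphi_\nu>0\quad\text{on }C.
$$

Since $C$ is compact, this inequality persists when each $t\varphi_\nu^+$ is replaced by a sufficiently close uniform polynomial approximation $\tau_\nu$ on $C$. Apply Lemma 2.2 to $F+\sum_\nu\tau_\nu^2\varphi_\nu$. ∎

We can now prove the main result.

**Theorem 2.1** (Convergence of the relaxations). *Let (RP) have a feasible point $x_0$, let $c\ge f(x_0)$, and suppose that Assumption 2.1 holds. Then (RP) has a global minimizer,*

$$
\operatorname{val}(D_k)\le\operatorname{val}(D_{k+1})\le\min(RP)\quad\text{for all }k,\qquad\text{and}\qquad\lim_{k\to\infty}\operatorname{val}(D_k)=\min(RP).
$$

**Proof.** *Existence.* Put

$$
w=\mu_0c-p=\mu_0(c-f)-\sum_{i=1}^m\mu_ig_i(\cdot,\hat u_i). \tag{2}
$$

By regularity, $\{w\ge0\}\subseteq\mathbb R^n$ is compact. It contains the nonempty closed set of feasible points with $f\le c$. So a minimizer $x^*$ exists, and $f(x^*)\le c$.

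*The values are lower bounds.* The affine function $g_i(x^*,\cdot)$ is nonpositive on $\mathcal U_i$. The Lagrange multiplier rule gives $\lambda^*\ge0$ with $g_i(x^*,u)\le\sum_l\lambda_i^{*l}h_i^l(u)$ for all $i$ and all $u\in\mathbb R^s$. By (1), the quadratic form of $G_i(x^*,\lambda^*)$ is nonnegative at every vector $(u,1)$. By scaling and continuity it is nonnegative everywhere, so $G(x^*,\lambda^*)\succeq0$. Evaluating at $(x^*,\lambda^*)$ shows that $f-\gamma\in M_k(G)$ implies $\gamma\le f(x^*)$. The values are nondecreasing because $M_k(G)\subseteq M_{k+1}(G)$.

*Convergence.* Let $\gamma<f(x^*)$. Apply Lemma 2.3 in the variables $x$, with $F=f-\gamma$ and $\Phi=\{g_i(\cdot,u):u\in\mathcal U_i,\ 1\le i\le m\}$. Substituting (2) and renaming the multipliers gives

$$
f-\gamma=\sigma_0+\sigma_1(c-f)-\sum_{\nu=1}^r\tau_\nu^2\,g_{i_\nu}(\cdot,u_\nu), \tag{3}
$$

with $\sigma_0,\sigma_1\in\Sigma^2[x]$, $\tau_\nu\in\mathbb R[x]$ and $u_\nu\in\mathcal U_{i_\nu}$. For $u\in\mathcal U_i$ the constants $-h_i^l(u)$ are nonnegative, so (1) shows that $-g_i(\cdot,u)\in M(G)$. Also $c-f\in M(G)$. Therefore $f-\gamma\in M(G)$, and $\operatorname{val}(D_k)\ge\gamma$ for all large $k$. ∎

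**Remark 2.1.** The Slater condition was not used to obtain $x^*$ or (3). Moreover, the weights in (1) are constants, so the resulting $\sigma$ and $R$ depend on $x$ alone. Theorem 2.1 therefore remains true when $(D_k)$ is restricted to such multipliers.

**Remark 2.2.** Some input from real algebra is to be expected. Suppose that all $g_i^j$ vanish and that $f$ is positive and coercive. Then (3), with $\gamma>0$, gives $(1+\sigma_1)f=\gamma+\sigma_0+c\sigma_1$. This already solves Hilbert's seventeenth problem for $f$.

## 3. Other forms of the relaxations

The robust constraints can be dualized in several ways, and redundant constraints can be added. The following result allows for these choices.

**Theorem 3.1** (General reformulations). *Let $x^*$ be a minimizer of (RP). Let $H(x,y)$ be a symmetric matrix polynomial with $H(x^*,y^*)\succeq0$ for some $y^*$. Suppose that one of the following holds.*

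- (a) *$M(H)$ contains $-g_i(\cdot,u)$ for all $i$ and all $u\in\mathcal U_i$, and it contains some $w\in\mathbb R[x]$ for which $\{x:w(x)\ge0\}$ is compact.*
- (b) *$H(x,y)\succeq0$ implies that $x$ is feasible for (RP), and $M(H)$ contains some $w\in\mathbb R[x,y]$ for which $\{(x,y):w(x,y)\ge0\}$ is compact.*

*Then $\sup\{\gamma:f-\gamma\in M_k(H)\}$ is nondecreasing in $k$ and converges to $\min(RP)$.*

**Proof.** The values are nondecreasing, and evaluation at $(x^*,y^*)$ bounds them by $f(x^*)$. Let $\gamma<f(x^*)$, and apply Lemma 2.3 to $F=f-\gamma$. In case (a), use the variables $x$ and the family of scenarios. In case (b), use the variables $(x,y)$ and the family of all $-v^THv$ with $v$ constant. In both cases $w\in M(H)$ and $-\Phi\subseteq M(H)$, so $f-\gamma\in M(H)$. ∎

The compactness condition in (b) is the hypothesis of the matrix Putinar theorem as stated in [4, Lemma 2.1]. The argument for (b) proves that lemma as well. Passing from a matrix inequality to scalar inequalities in this way is a known device; see [6].

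Case (a) shows that any blocks that are positive semidefinite at $(x^*,\lambda^*)$ may be appended to $G$. Valid bounds on $x$ or $\lambda$ are examples.

For the remaining formulations, factor $B_i^l=(L_i^l)^TL_i^l$. Let $A_i(u)=A_i^0+\sum_ju^jA_i^j$ be block diagonal with blocks

$$
\begin{pmatrix}I&L_i^lu\\ (L_i^lu)^T&-2(b_i^l)^Tu-2\beta_i^l\end{pmatrix},\qquad l=1,\dots,q.
$$

By the Schur complement, $\mathcal U_i=\{u:A_i(u)\succeq0\}$, and $A_i(\tilde u_i)\succ0$ at a Slater point. Both examples below are under Assumption 2.1.

**Example 3.1** (Matrix multipliers). Let $y$ consist of symmetric matrices $Z_i$, and put $e_i^j=g_i^j(x)+\langle Z_i,A_i^j\rangle$. Let $H$ have the blocks $c-f$, $Z_i$, $-e_i^0$ and $\pm e_i^j$ for $j\ge1$. Conic duality under strict feasibility [2], applied to $\sup\{g_i(x^*,u):A_i(u)\succeq0\}\le0$, supplies $y^*$. The identity

$$
-g_i(x,u)=\langle A_i(u),Z_i\rangle-e_i^0-\sum_{j=1}^su^je_i^j,
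$$

together with (2), verifies (a).

**Example 3.2** (Normalized multipliers). Let $\lambda_i=(\lambda_i^0,\dots,\lambda_i^q)$, and form $\tilde G_i$ from $G_i$ by replacing each $g_i^j$ with $\lambda_i^0g_i^j$. Let $H$ have the blocks $w$ from (2), $\operatorname{diag}(\lambda_i)$, $\pm(1-\|\lambda_i\|^2)$ and $\tilde G_i$. Normalizing the vectors $(1,\lambda_i^{*1},\dots,\lambda_i^{*q})$ supplies $y^*$.

If $H\succeq0$, then $\lambda_i^0g_i(x,u)\le\sum_{l\ge1}\lambda_i^lh_i^l(u)$ for all $u$. Taking $u=\tilde u_i$ excludes $\lambda_i^0=0$, so $x$ is feasible. The polynomial $w+\sum_i(1-\|\lambda_i\|^2)$ lies in $M(H)$ and is nonnegative only on a compact set. Thus (b) holds.

Finally, the auxiliary variables can be dispensed with. Consider the SDP

$$
\begin{aligned}
(E_k)\qquad\sup\ \ &\gamma\\
\text{subject to}\ \ &f-\gamma+\sum_{i=1}^m\sum_{j=0}^s\theta_i^jg_i^j=\sigma_0+\sigma_1(c-f),\\
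&\sigma_0,\sigma_1,\theta_i^0\in\Sigma^2[x],\qquad\sum_{j=0}^s\theta_i^jA_i^j\ \text{ an SOS matrix},\quad i=1,\dots,m,
\end{aligned}
$$

where $\sigma_0,\sigma_1,\theta_i^j\in\mathbb R[x]$ have degree at most $2k$. With constant $\theta_i^j$, this change of variables is used in [5]. Related relaxations for uncertainty in the objective appear in [11, 12].

**Corollary 3.1** (Convergence without the Slater condition). *Let (RP) be regular with a feasible point $x_0$, and let $c\ge f(x_0)$. Then $\operatorname{val}(E_k)$ is nondecreasing and converges to $\min(RP)$.*

**Proof.** By Remark 2.1, a minimizer $x^*$ exists and (3) holds for each $\gamma<f(x^*)$. Put $\theta_i^0=\sum_{i_\nu=i}\tau_\nu^2$ and $\theta_i^j=\sum_{i_\nu=i}\tau_\nu^2u_\nu^j$. Then $\sum_j\theta_i^jA_i^j=\sum_{i_\nu=i}\tau_\nu^2A_i(u_\nu)$ is an SOS matrix. So $\operatorname{val}(E_k)\ge\gamma$ for large $k$.

Conversely, take a feasible point of $(E_k)$, and put $t^j=\theta_i^j(x^*)$ for a fixed $i$. Then $t^0\ge0$ and $\sum_jt^jA_i^j\succeq0$. For $\varepsilon>0$, the point $u$ with coordinates $(t^j+\varepsilon\hat u_i^j)/(t^0+\varepsilon)$ therefore lies in $\mathcal U_i$. Multiplying $g_i(x^*,u)\le0$ by $t^0+\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\sum_jt^jg_i^j(x^*)\le0$. Evaluating the equality constraint at $x^*$ now yields $\gamma\le f(x^*)$. Monotonicity holds because the feasible sets are nested. ∎

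## 4. Conclusion and further work

For a feasible and regular problem (RP), every strict lower bound on the optimal value has a certificate (3) involving finitely many scenarios. Under the Slater condition, convergence of $(D_k)$ follows from this certificate, identity (1), and one use of Lagrange multipliers. The argument gives no rate of convergence. Obtaining one would require bounds on the number of scenarios and on the degrees in Lemmas 2.2 and 2.3.
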